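# Boosting to the Noise Rate with Bounded Scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that a weak learner tolerating random classification noise can be boosted to error $\eta+\tau$ in $O(\log(1/\tau)/\gamma^2)$ stages, where $\eta$ is the noise rate and $\gamma$ is the advantage. The booster is AdaBoost with bounded scores, and it calls the weak learner once per stage.

## 1 Introduction

A booster [12, 3] makes a weak learner useful by shifting weight onto the examples that are still misclassified. Random classification noise interferes with this. Weights computed from the observed labels favor corrupted examples, so the reweighted data no longer has the uniform noise rate that the weak learner was promised.

Kalai and Servedio [5] showed that one can nevertheless boost to error $\eta+\tau$ for any $\tau>0$, where $\eta$ is the noise rate. They also showed that efficient black-box boosters cannot in general get below $\eta$ if one-way functions exist. Long and Servedio [7] found a simpler route to the positive result, called martingale boosting. Their main theorem (Theorem 6 of the full version) reaches error $\eta+\tau$ with probability $1-\delta$, using $T=\Theta(\log(1/\tau)/\gamma^2)$ stages and $\mathrm{poly}(1/\gamma,1/\tau,1/\delta)$ examples.

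The random walk at the center of that proof is easy to analyze, but arranging for it takes work. At every node of a branching program, both the distribution and the weak hypothesis must be balanced. The sampler that balances the distribution depends on an unknown probability, and the effect of estimating it must be traced through the sampler and then through the weak learner.

**1.1 Our contribution** We prove the same guarantee, under the same assumptions and with the same order of stages, without balancing anything. The simplification comes from changing the booster; we do not reanalyze the algorithm of [7]. There are two steps. Let $p=\eta+\tau/2$.

First, examples can be reweighted according to their *true* labels, provided the weights stay in $[p,1-p]$. One acceptance formula simulates a noisy oracle for the reweighted distribution exactly, and it uses no information about the distribution.

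Second, AdaBoost can be confined to this range of weights. Consider the instances whose weights a new weak hypothesis would push out of range. If its error on them is at most $p$, we adopt its predictions there permanently. Otherwise it has negative weighted correlation with the target on them, and we lose nothing by skipping their update.

The only outside result we use is Hoeffding's inequality. As by-products, the final hypothesis is deterministic, and the weak learner is called at most $T$ times, compared with up to $T(T+1)/2$ times in [7].

**1.2 Organization** Section 2 fixes the model. Section 3 describes the state kept by the booster and discusses earlier algorithms. Section 4 gives the sampler, and Section 5 gives the full algorithm and proves the theorem, including sampling error.

## 2 Preliminaries

We take labels in $\{-1,1\}$. Fix a target $c:X\to\{-1,1\}$ and a distribution $\mathcal D$ over $X$. Probabilities and expectations over instances refer to $\mathcal D$ unless we say otherwise. The oracle $EX(c,\mathcal D,\eta)$ draws $x$ from $\mathcal D$ and returns $(x,y)$, where $y$ is $c(x)$ flipped independently with probability $\eta$. A hypothesis $g:X\to\{-1,1\}$ has *advantage* $\gamma$ under a distribution $\mathcal D'$ if $\Pr_{\mathcal D'}[g=c]\ge\frac12+\gamma$, or equivalently $\mathbf E_{\mathcal D'}[cg]\ge2\gamma$.

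**Definition 1.** *An algorithm $A$ is a* noise-tolerant weak learner with advantage $\gamma$ *if the following holds for every distribution $\mathcal D'$, every $0\le\eta'<\frac12$ and every $\delta'>0$. Given $\delta'$ and $EX(c,\mathcal D',\eta')$, it runs in time $\mathrm{poly}(\frac1{1-2\eta'},\frac1{\delta'})$, and with probability at least $1-\delta'$ it returns a polynomial-time evaluable hypothesis with advantage $\gamma$ under $\mathcal D'$.*

As in [7], the booster knows $\eta$ and $\gamma$, and is given $\tau>0$ with $\eta+\tau<\frac12$. Real arithmetic operations and tosses of biased coins count as single steps. Throughout,
$$\sigma=\tau/2,\qquad p=\eta+\sigma .$$

Hoeffding's inequality [4] states that the average of $N$ independent random variables, with values in an interval of length $L$, exceeds its mean by $\lambda$ or more with probability at most $\exp(-2N\lambda^2/L^2)$. The same bound holds for the lower tail.

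## 3 High-level structure of the booster

If $p>\frac12-\gamma$, a single call to $A$ on the original oracle already gives error below $\eta+\tau$, and the booster returns that hypothesis. So assume $p\le\frac12-\gamma$, and put
$$s=\tfrac12\ln\tfrac{1-p}{p},\qquad k=\lceil s/\gamma\rceil,\qquad \alpha=s/k .$$
Since $s=\operatorname{artanh}(1-2p)\ge1-2p\ge2\gamma$, we have $\gamma/2\le\alpha\le\gamma$.

At any time, each instance $x$ is either *frozen*, with a permanent predicted label, or *active*, with an integer *score* $F(x)\in\{-k,\dots,k\}$. Initially every instance is active with score $0$. The weight of $x$ under a candidate label $b$ is
$$
w(x,b)=\begin{cases}\sqrt{p(1-p)}\;e^{-\alpha bF(x)}&\text{if $x$ is active,}\\ 0&\text{if $x$ is frozen.}\end{cases}
$$
We chose $\alpha$ so that, for active $x$,
$$
p\le w(x,b)\le1-p,\qquad
w(x,b)=\begin{cases}p&\text{if } bF(x)=k,\\ 1-p&\text{if } bF(x)=-k.\end{cases}\tag{1}
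$$
Write $W(x)=w(x,c(x))$ for the weight under the true label. The *potential* is $\Phi=\mathbf E[W]$. When $\Phi>0$, let $\mathcal D_W$ be the distribution with density $W/\Phi$ relative to $\mathcal D$. The booster can compute $w$, and never needs to compute $W$ or $\Phi$.

In each stage the booster obtains a weak hypothesis $g$ for $\mathcal D_W$ and adds $g(x)$ to each active score that would remain in range. A single test decides whether the other active instances are all frozen or all left as they are. The state of any instance can be found by replaying the stages, so the final hypothesis is a layered branching program, with one layer per stage and at most $2k+1$ nonterminal nodes per layer.

**3.1 Relation to earlier boosters** The exponential weights and their potential are those of Freund and Schapire's AdaBoost [3], with a fixed step size. Stopping when a filter rejects too many examples goes back to Freund [2].

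Freezing a region once its error is near $\eta$ is due to Kalai and Servedio [5], who built on the branching programs of Mansour and McAllester [9]. So is the idea of rejecting and relabeling examples to obtain a reweighted oracle with a higher, uniform noise rate; see also [11] on reducing label-dependent noise to uniform noise. Martingale boosting [7] uses both ideas, and routes instances by a running vote count as we do. Its adaptive version [8] varies the step size and makes fewer calls to the weak learner, while keeping the random walk analysis. Our sampler differs from the one in [5, 7] in that it targets prescribed weights, so there is nothing to estimate. Its formula is the unbiased noise correction of Natarajan et al. [10], a relative of Kearns's simulation of statistical queries [6], used here as an acceptance probability.

The closest precedent for our test is the Massart noise booster of Diakonikolas et al. [1]. It withholds instances with large scores, measures the error on them, and brings them back into play if that error is too high. Its weak learner must tolerate noise rates that vary with the instance, which Definition 1 does not provide. Those authors suggest, without a proof, that their method could be adapted to random classification noise.

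## 4 Reweighting a noisy oracle

The following procedure, `Filter`, supplies the weak learner's examples. Draw $(x,y)$ from $EX(c,\mathcal D,\eta)$ and an independent uniform $z\in\{-1,1\}$. For $b\in\{-1,1\}$ let
$$f(b)=w(x,b)\,\frac{1+\sigma bz}{2}.$$
Accept the example $(x,z)$ with probability
$$a=(1-\eta)f(y)-\eta f(-y),$$
and otherwise reject.

**Lemma 1.** *We always have $0\le a\le1$. `Filter` accepts with probability $(\frac12-\eta)\Phi$. If $\Phi>0$, an accepted example is distributed exactly as a draw from $EX(c,\mathcal D_W,\frac{1-\sigma}2)$.*

*Proof.* Since $0\le f\le1$, we have $a\le1$. If $x$ is frozen then $a=0$. If $x$ is active then (1) gives
$$2a\ge(1-\eta)(1-\sigma)\,p-\eta(1+\sigma)\,(1-p)\ge0,$$
because $(1-\eta)(1-\sigma)\ge1-p$ and $\eta(1+\sigma)\le p$.

Now fix $x$ and $z$, and average over the noise in $y$. The terms involving $f(-c(x))$ cancel, leaving
$$
\mathbf E[a\mid x,z]=\big((1-\eta)^2-\eta^2\big)f(c(x))=(1-2\eta)\,W(x)\,\frac{1+\sigma c(x)z}{2}.
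$$
Averaging over $z$ shows that $x$ is accepted with probability $(\frac12-\eta)W(x)$. This gives the overall acceptance probability and the marginal $\mathcal D_W$. The same formula shows that, given $x$ and acceptance, $z=c(x)$ with probability $\frac{1+\sigma}2$. ∎

## 5 Boosting a noise-tolerant weak learner

**5.1 The algorithm** Given a confidence parameter $0<\delta<1$, set
$$T=\Big\lceil\frac{4\ln(4/\tau)}{\gamma^2}\Big\rceil,\qquad \epsilon=\frac{\tau^2}{16T},\qquad \delta'=\frac{\delta}{4T}.$$
Let $m\ge1$ be a $\mathrm{poly}(1/\tau,1/\delta')$ bound on the number of examples that $A$ draws at noise rate $\frac{1-\sigma}2$ with confidence parameter $\delta'$, and let
$$N=\Big\lceil\frac{2\,(m+\ln(1/\delta'))}{(\tau\epsilon)^2}\Big\rceil .$$

The algorithm `BoundedBoost` performs up to $T$ stages of the following form.

1. Run `Filter` $N$ times. If fewer than $m$ examples are accepted, stop boosting. Otherwise run $A$ on the first $m$ of them, with confidence parameter $\delta'$, to obtain $g$.

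2. Let $B=\{x\text{ active}:F(x)=k\,g(x)\}$ be the set of instances whose scores $g$ would push out of range. Let $\widehat\Delta$ be the average, over $N$ fresh draws $(x,y)$ from $EX(c,\mathcal D,\eta)$, of
$$\mathbf 1_B(x)\Big(p-\frac12+\frac{y\,g(x)}{2(1-2\eta)}\Big).\tag{2}$$
If $\widehat\Delta\ge0$, freeze every $x\in B$ with label $g(x)$. Otherwise leave these instances unchanged.

3. For every active $x\notin B$, add $g(x)$ to $F(x)$.

The final hypothesis $h$ gives each frozen instance its label, and predicts $1$ on instances that are still active.

Since $\mathbf E[y\mid x]=(1-2\eta)c(x)$, the mean of (2) is
$$\Delta=p\Pr[B]-\Pr[B\ \&\ g\ne c].$$
Step 2 therefore tests whether the error rate of $g$ on $B$ is at most $p$.

**5.2 Progress in one stage** The key point is that $\Delta$ is also the weighted correlation of $g$ with the target on $B$. This makes both outcomes of the test acceptable.

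**Lemma 2.** *Consider a stage in which $g$ has advantage $\gamma$ under $\mathcal D_W$ and $|\widehat\Delta-\Delta|\le\epsilon$.*

*(a) If $B$ is frozen, then $\Pr[B\ \&\ g\ne c]\le p\Pr[B]+\epsilon$.*

*(b) Whether or not $B$ is frozen, the new potential satisfies $\Phi'\le(1-\gamma^2/2)\Phi+\epsilon$.*

*Proof.* If $B$ is frozen then $\Delta\ge-\epsilon$, which is (a).

For (b), let $u(x)=c(x)g(x)$. On $B$ we have $cF=ku$, so by (1) the weight $W$ is $p$ where $u=1$ and $1-p$ where $u=-1$. Hence
$$
\mathbf E[Wu\,\mathbf 1_B]=p\Pr[B\ \&\ g=c]-(1-p)\Pr[B\ \&\ g\ne c]=\Delta.\tag{3}
$$

Let $W'$ be the weight after the stage. Outside $B$, the inequality $e^v\le1+v+v^2$ for $|v|\le1$ gives
$$W'=We^{-\alpha u}\le W(1-\alpha u+\alpha^2).$$
If $B$ is frozen, the same upper bound holds on $B$, where $W'=0$. If it is not frozen, then $W'=W$ on $B$, so the upper bound holds everywhere once we add $\alpha Wu\,\mathbf 1_B$ to it. In that case $\widehat\Delta<0$, so by (3) the added term has mean $\alpha\Delta\le\epsilon$.

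The advantage of $g$ says that $\mathbf E[Wu]\ge2\gamma\Phi$. In both cases, taking expectations yields
$$\Phi'\le(1-2\alpha\gamma+\alpha^2)\Phi+\epsilon .$$
Finally, $\alpha(2\gamma-\alpha)\ge\gamma^2/2$ because $\gamma/2\le\alpha\le\gamma$. ∎

**5.3 Sampling error and the main theorem** It remains to check that the hypotheses of Lemma 2 hold with high probability, and to sum over the stages.

**Theorem 1.** *Let $\eta\ge0$ and $\tau>0$ satisfy $\eta+\tau<\frac12$, and let $A$ be a noise-tolerant weak learner with advantage $\gamma$. `BoundedBoost` runs for at most $T=O(\log(1/\tau)/\gamma^2)$ stages, calls $A$ at most once per stage, and makes $\mathrm{poly}(\frac1\gamma,\frac1\tau,\frac1\delta)$ calls to $EX(c,\mathcal D,\eta)$. With probability at least $1-\delta$, it outputs in polynomial time a hypothesis $h$ with*
$$\Pr_{x\in\mathcal D}[h(x)\ne c(x)]\le\eta+\tau .$$

*Proof.* Note that $\frac12-\eta>\tau$. In particular, the single call made when $p>\frac12-\gamma$ costs $\mathrm{poly}(1/\tau,1/\delta)$, which settles that case. Otherwise the algorithm draws at most $2NT=\mathrm{poly}(1/\gamma,1/\tau,1/\delta)$ examples and evaluates at most $T$ weak hypotheses on each.

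Condition on everything before a given stage. The stage can go wrong in three ways.

- *The algorithm stops although $\Phi\ge\epsilon$.* By Lemma 1, each run of `Filter` then accepts with probability at least $\tau\epsilon$, while $m\le N\tau\epsilon/2$. By Hoeffding's inequality, stopping has probability at most $\exp(-N(\tau\epsilon)^2/2)\le\delta'$.

- *The call to $A$ fails.* Given which runs of `Filter` accept, the accepted examples are independent draws from $EX(c,\mathcal D_W,\frac{1-\sigma}2)$, by Lemma 1. So this has probability at most $\delta'$.

- *The estimate has $|\widehat\Delta-\Delta|>\epsilon$.* The values of (2) lie in an interval of length $\frac1{1-2\eta}<\frac1{2\tau}$. By Hoeffding's inequality, this has probability at most $2\exp(-8N(\tau\epsilon)^2)\le2\delta'$.

With probability at least $1-4T\delta'=1-\delta$, no stage goes wrong. Assume this from now on.

The sets frozen in different stages are disjoint. By Lemma 2(a), frozen instances therefore contribute at most $p+T\epsilon$ to the error of $h$.

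If the algorithm stops early, its final potential is below $\epsilon$. Otherwise, since the initial potential is at most $1$, Lemma 2(b) bounds the final potential by $e^{-\gamma^2T/2}+T\epsilon$. Either way it is at most $\tau^2/8$. Every active instance has $W\ge p\ge\tau/2$, so the instances still active have total probability at most $\tau/4$. Altogether,
$$
\Pr[h\ne c]\le p+T\epsilon+\frac\tau4=\eta+\frac\tau2+\frac{\tau^2}{16}+\frac\tau4\le\eta+\tau .\qquad∎
$$

## 6 Conclusion

The proof shows where the error $\eta$ comes from. Noise at rate $\eta$ lets a booster weight the two possible true labels of an instance in any ratio short of $(1-\eta):\eta$. When mistakes and correct predictions are weighted in that ratio, a prediction has zero weighted correlation with the target exactly when its error rate is $\eta$.
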